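\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\negl}{\mathrm{negl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{ERM with Non-convex Losses in Almost Linearly Many\\ Loss Evaluations under a Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study L2-regularized empirical risk minimization with linear predictors and smooth scalar losses. The losses may be non-convex; only their average has to be convex. For $n$ examples, $d$ features and condition number $\kappa$, the best published bounds on the number of loss evaluations are $\tilde O(n+n^{3/4}\sqrt\kappa)$ and $\tilde O(nd)$. We give a randomized method which, for every fixed $\gamma>0$, needs $O(\varrho^2 n(n\kappa)^{\gamma})$ evaluations per digit of accuracy. Here $\varrho$ is an affine invariant growth parameter of the objective. It is bounded whenever doubling the distance to the minimizer multiplies the suboptimality by a bounded factor. For such objectives and polynomially bounded $\kappa$, the complexity is $n^{1+o(1)}$, which is optimal up to the $o(1)$ term. Bounds of this kind were known only for convex losses. The result counts evaluations of the losses, with the data known in advance; the arithmetic cost of the method is a large polynomial.
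\end{abstract}

\section{Introduction}

Given nonzero examples $a_1,\dots,a_n\in\R^d$, losses $\phi_1,\dots,\phi_n:\R\to\R$ and $\lambda>0$, we consider the empirical risk minimization (ERM) problem
\begin{equation}\label{eq:erm}
\min_{w\in\R^d}\Big[P(w):=\frac1n\sum_{i=1}^n\phi_i(a_i^\top w)+\frac\lambda2\|w\|^2\Big].
\end{equation}
We assume throughout that $\phi_i'$ is $l_i$-Lipschitz and that the average loss $w\mapsto\frac1n\sum_i\phi_i(a_i^\top w)$ is convex. No individual loss is assumed to be convex. We write $w^*$ for the minimizer, $P^*=P(w^*)$, and
\[
\kappa:=1+\frac1{\lambda n}\sum_{i=1}^n l_i\|a_i\|^2 .
\]
The examples, $\lambda$ and the $l_i$ are known. A \emph{loss evaluation} returns $\phi_i(z)$ and $\phi_i'(z)$ for one index $i$ and one $z\in\R$. We start from $w=0$ and work in the span of the examples, so we may assume $d\le n$.

For $\varrho\ge1$, we say that $P$ has \emph{steepness at most $\varrho$ at $w$} if
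\begin{equation}\label{eq:steep}
P\Big(w+\frac{w-w^*}{\varrho}\Big)-P^*\le 3\,\big(P(w)-P^*\big).
\end{equation}
This compares two values of $P$ on one ray from $w^*$. It involves no norm and no derivative, and it does not depend on how $P$ is split into losses. It always holds with $\varrho=2\sqrt\kappa$, but $\varrho$ can be a constant while $\kappa$ is arbitrarily large (Section~\ref{sec:steep}).

\subsection{Background}

Shalev-Shwartz \cite{SS15} showed that a dual-free form of SDCA converges linearly when only the average loss is convex. Csiba and Richt\'arik \cite{CR15} formulated the question for linear predictors, allowed arbitrary mini-batching schemes, and used the data to sharpen the rate. Both bounds are quadratic in a condition number. Acceleration gives
\[
\tilde O\big(n+n^{3/4}\sqrt\kappa\big)
\]
evaluations \cite{SS16,AZ18}, and \cite{SS16} asks whether the factor $n^{3/4}$ can be reduced. For general finite sums, Zhou and Gu \cite{ZG19} proved a matching lower bound for linear-span methods under average smoothness. Their instances are quadratic, so in that model bounded steepness does not help. Cutting plane methods \cite{LSW15} depend on $\kappa$ only logarithmically, but they use $\tilde O(nd)$ evaluations.

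Much more is known for convex losses. Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY22} minimize a sum of convex functions, each depending on a bounded number of variables, with a nearly linear number of evaluations and polynomial arithmetic cost. Their formulation allows linear constraints, which is what linear predictors require. This is the result closest to ours. It maintains inner and outer approximations of the epigraph of every term, so it needs every term to be convex.

Without individual convexity there is a basic obstacle. The losses can contain oscillations which are far larger than the current suboptimality and which cancel in the sum. Approximating each loss on its own destroys the cancellation.

\subsection{Contributions}

We show that, for every fixed $\gamma>0$, problem \eqref{eq:erm} with steepness at most $\varrho$ can be solved to accuracy $\varepsilon$, with constant probability, using
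\[
O\Big(\varrho^2\,n\,(n\kappa)^\gamma\,\log\frac{2(P(0)-P^*)}{\varepsilon}\Big)
\]
loss evaluations (Theorem~\ref{thm:main}). If $\varrho=n^{o(1)}$ and $\kappa=n^{O(1)}$, this is $n^{1+o(1)}$ per digit, and $\Omega(n)$ evaluations are necessary. In this regime \emph{non-convexity of the losses has no polynomial price}. For comparison, the accelerated bound is $n^{5/4}$ at $\kappa=n$ and $n^{7/4}$ at $\kappa=n^2$.

The method rests on two ideas. First, it uses \emph{adaptive mini-batches}, and all losses in a mini-batch are evaluated along common lines in $\R^d$. The error of the resulting model can then be written as a signed average of the objective itself, so the cancellation is preserved. Second, the lines are generated by \emph{martingales}. By convexity, the errors of polynomially many small updates then add up to little more than the error bound for a single full update.

The result has three limitations. We do not remove the dependence on $\varrho$, and for $\varrho$ near $\sqrt\kappa$ our bound is worse than the known ones. We treat scalar predictions, whereas \cite{CR15} also allows vector-valued ones. Finally, this is a result on oracle complexity: the constants and the arithmetic cost are far too large for practical use.

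We borrow several tools. Revisiting a term only after it has moved is the principle behind robust interior point methods \cite{CLS19,LSZ19} and behind \cite{DJLPY22}. Gaussian smoothing is standard \cite{NS17}. Noise indexed by dyadic intervals appears in the binary mechanism \cite{DNPR10}. Lemma~\ref{lem:ratio} is a quantitative form of the heat semigroup formula for Riesz transforms \cite{Stein70}, and the dyadic summation in Lemma~\ref{lem:tele} follows the idea of Young integration \cite{Young36}.

\section{Algorithm}\label{sec:alg}

The method repeats a \emph{phase} (Algorithm~\ref{alg}) which maps a point $w$ to a point $w^+$. A phase builds a path from many short steps. Each step is a descent step for a model of a potential. One term of the potential is a smoothed value of the objective. The other terms keep the objective small on the lines where the model is sampled.

\paragraph{Rescaling.} Compute $R=\|\nabla P(w)\|/\lambda$, stop if $R=0$, and write
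\[
f(y):=\frac{P(w+Ry)-P(w)}{\lambda R^2}=\nabla f(0)^\top y+F(y),\qquad F(y)=\sum_{i=1}^{n+d}F_i(b_i^\top y).
\]
For $i\le n$ we take $b_i=a_i/\|a_i\|$, and $F_i$ is the rescaled loss minus its tangent at $0$. The other $d$ terms come from the regularizer: $b_i$ is a basis vector and $F_i(x)=x^2/2$. A value of $F_i$ costs at most one loss evaluation. The function $F$ is convex and nonnegative, $F_i(0)=F_i'(0)=0$, and $F_i'$ and $\nabla F$ are $\kappa$-Lipschitz. The minimizer $y^*$ of $f$ satisfies
\[
\|y^*\|\le1,\qquad \Gamma:=-f(y^*)\in\big[\tfrac1{2\kappa},\tfrac12\big].
\]

\paragraph{Parameters.} Let $K$ be a large integer and $1\le\varrho\le2\sqrt\kappa$. Let $\Lambda$ be the least power of two for which $B:=\Lambda^{K^3}\ge\max\{2n\kappa,B_0(K)\}$, where $B_0(K)$ is a large constant. Put
\[
T=B^{50},\quad L=50K^3,\quad q=K^5,\quad \eta=B^{-10},\quad \delta=B^{-10/K},\quad \Omega=\frac{\varrho}{\delta^2},\quad \beta_k=\frac{\Lambda^{K(k-K-1)}}{\Omega}.
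\]

\paragraph{The path.} The phase chooses $u_1,\dots,u_T$ in the unit ball and sets $y_t=\frac1T\sum_{s\le t}u_s$. For a dyadic interval $J=(m2^r,(m+1)2^r]\subseteq(0,T]$, $r\ge0$, let $e(J)$ be its right endpoint and
\[
\Delta_J(t)=\frac1T\sum_{s\in J,\ s\le t}u_s,\qquad \Delta_J=\Delta_J(T).
\]
We add $d$ artificial intervals with $e(J)=0$, whose vectors $\Delta_J(t)$ are $\eta$ times the basis vectors. An interval is \emph{closed} at time $t$ if $e(J)\le t$, and \emph{open} otherwise. Define
\[
C_t=\sum_{e(J)\le t}\Delta_J\Delta_J^\top,\qquad \Sigma_t=\sum_J\Delta_J(t)\Delta_J(t)^\top .
\]
The matrices $C_t$ increase with $t$. Only $O(\log T)$ open intervals have $\Delta_J(t)\neq0$, and each such vector is a sum of $O(\log T)$ closed ones. Hence
\begin{equation}\label{eq:cov}
\eta^2I\preceq C_t\preceq\Sigma_t\preceq O(\log^2T)\,C_t,\qquad \operatorname{tr}\Sigma_t\le3,\qquad y_ty_t^\top\preceq\Sigma_t .
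\end{equation}

\paragraph{Mini-batches.} The \emph{checkpoints of level} $j\in\{0,\dots,L\}$ are the nonnegative multiples of $\ell_j=T/\Lambda^j$. Let $t_j$ be the last such checkpoint not exceeding $t$; thus $t_L=t$. With the convention $C_{t_{-1}}=0$, put
\[
U_{j,t}=C_{t_j}-C_{t_{j-1}},\qquad S_{j,t}=\big\{i:\ b_i^\top U_{j,t}b_i\ge b_i^\top C_{t_j}b_i/\Lambda\big\}.
\]
So $S_{j,t}$ contains the terms which have moved appreciably since the last coarser checkpoint.

\paragraph{Probes.} There is one \emph{probe} $g=g^{k,j,l}$ for every scale $k\in\{0,\dots,K\}$, level $j$ and index $l\in\{0,\dots,q\}$. For every $J$, and each of the first $\Lambda+1$ checkpoints $s\ge e(J)$ of level $j$, the probe has a coefficient $\zeta^g_{J,s}\sim N(0,\frac1{\Lambda+1})$, which is revealed at time $s$ (possibly $s>T$). With $\zeta_J^g=\sum_s\zeta^g_{J,s}$, define
\[
g_t=\sum_J\sum_{s\le t}\zeta^g_{J,s}\Delta_J,\qquad \bar g_t=\sum_J\zeta_J^g\Delta_J(t),\qquad h_t=\sum_J\zeta_J^h\Delta_J(t),
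\]
\[
Y_t^0=\Lambda y_t,\qquad Y_t^k=\sum_{g\text{ of scale}<k}\epsilon_g\,\bar g_t\quad(1\le k\le K+1).
\]
The $\zeta_J^h\sim N(0,1)$ and the uniform signs $\epsilon_g$ are never revealed. All coefficients and signs are independent. Let $\cF_t$ be generated by the coefficients revealed up to time $t$. The step $u_{t+1}$ will be $\cF_t$-measurable. We write $\E_h$ for expectation given all probe coefficients and signs; under it, $h_t\sim N(0,\Sigma_t)$.

\paragraph{The model.} Fix a scale $k\le K$, times $s\le t$ and a term $i$. Write $b=b_i$ and $\sigma^2=b^\top\Sigma_tb$, and let $\varphi_\sigma$ be the density of $N(0,\sigma^2)$. The contribution of $i$ to $\E_hF(\beta_k(Y_t^k+h_t))$ is
\[
I_i=\int F_i(\beta_kx)\,\varphi_\sigma(x-b^\top Y_t^k)\,dx .
\]
For a level $j$ and $l\ge1$, we approximate it by a Riemann sum along a line given by the probes at time $s$:
\[
I_{ijl}=|x_1-x_0|\sum_{m\in\mathbb Z}F_i(\beta_kx_m)\,\varphi_\sigma(x_m-b^\top Y_t^k),\qquad x_m=b^\top\Big(g_s^{k,j,0}+\frac{2\pi m}\Omega\, g_s^{k,j,l}\Big).
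\]
These sums are combined with polynomial weights. Given probabilities $\pi=(\pi_j)_j$ of total at most $1$, throw $q^3$ balls independently into ordered bins with these probabilities, and give the remaining probability to a spare bin placed last. Let $W_j(\pi)$ be the probability that bin $j$ is the first bin with at least $q$ balls. This is a polynomial in the $\pi_r$ with $r\le j$, and it is divisible by $\pi_j^q$. Set $R_{-1}=0$ and
\[
R_j=\frac{\Lambda\, b^\top C_{s_j}b}{\Lambda\, b^\top C_{s_j}b+\sigma^2},\qquad \pi_j=R_j-R_{j-1},\qquad \pi'_l=\frac{(b^\top g_s^{k,j,l})^2}{\sum_{r=1}^q(b^\top g_s^{k,j,r})^2},\qquad \chi_{ijl}=W_j(\pi)\,W_l(\pi').
\]
The model at scale $k$, and the model of the potential, are
\[
\hat F^k(s,t)=\sum_{i,j,l}\chi_{ijl}I_{ijl},\qquad
\hat\Psi(s,t)=\beta_0\Lambda\,\nabla f(0)^\top y_t+\hat F^0(s,t)+\frac1\varrho\sum_{k=1}^K\delta^k\hat F^k(s,t).
\]

\begin{algorithm}[h]
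\caption{One phase}\label{alg}
\begin{algorithmic}
\State \textbf{Parameters:} point $w$, steepness bound $\varrho$, integer $K$
\For{$t=0,\dots,T-1$}
\State Reveal the coefficients of time $t$
\For{each level $j$ for which $t$ is a checkpoint}
\State Evaluate $F_i(\beta_kx_m)$ for $i\in S_{j,t}$, all $k$, all $l\ge1$ and $|m|\le\Lambda^5\Omega$
\EndFor
\State Let $G_t$ be the gradient of $\E[\hat\Psi(t,t+1)\mid\cF_t]$ with respect to $u_{t+1}/T$ at $u_{t+1}=0$,
\State \qquad omitting all summands with $i\notin S_{j,t}$ or $|m|>\Lambda^5\Omega$
\State Set $u_{t+1}=-G_t/\|G_t\|$ (or $0$ if $G_t=0$)
\EndFor
\State Draw $t$ uniformly from $\{0,\dots,T-1\}$
\State \textbf{return} as $w^+$ the best of $w$, \ $w+R\beta_0\Lambda y_t$ \ and \ $w+R\beta_0\Lambda y_T$
\end{algorithmic}
\end{algorithm}

Given $\cF_t$ and the signs, $b^\top Y^k_{t+1}$ is Gaussian, and the number of signs depends only on $K$. So $G_t$ has a closed form. A phase uses $B^{O(1)}$ operations in real arithmetic, counting exponentials, square roots and Gaussian samples as operations.

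\section{Main Results}

\subsection{One phase}

\begin{theorem}\label{thm:phase}
Let the losses be smooth and let the average loss be convex. Let $K$ exceed a suitable absolute constant. Then Algorithm~\ref{alg} makes at most $\varrho\,nB^{21/K}$ loss evaluations, and $P(w^+)\le P(w)$. If \eqref{eq:steep} holds at $w$, then
\[
\E\big[P(w^+)-P^*\big]\le\Big(1-\frac1{\varrho B^{22/K}}\Big)\big(P(w)-P^*\big).
\]
\end{theorem}

\subsection{Complexity}

\begin{theorem}\label{thm:main}
For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Let the losses be smooth and let the average loss be convex. Let $0<\varepsilon\le P(0)-P^*$ and $0<p\le\frac12$. Assume that \eqref{eq:steep} holds at every $w$ with $P^*+\varepsilon<P(w)\le P(0)$. Then repeating Algorithm~\ref{alg} from $w=0$ finds, with probability at least $1-p$, a point with $P(w)-P^*\le\varepsilon$, using at most
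\[
C_\gamma\,\varrho^2\,n\,(n\kappa)^\gamma\,\log\frac{P(0)-P^*}{p\,\varepsilon}
\]
loss evaluations.
\end{theorem}

If $\varrho$ is unknown, we can split a given budget among the $O(\log2\kappa)$ dyadic guesses and return the best output.

The factor $n$ is necessary. Take $d=1$ and $a_i=\lambda=1$. Let one uniformly random loss be $\pm nz$, with a random sign, and let the others vanish. Then $P(w)=\pm w+w^2/2$ has steepness at most $2$. With at most $n/4$ evaluations, any method has error at least $1/2$ with probability at least $3/8$.

\section{Steepness}\label{sec:steep}

The following bounds show where Theorem~\ref{thm:main} applies. Each is a condition on $P$ alone. The method does not need to know the norm, function or matrix that appears in it.

\begin{proposition}\label{prop}
Condition \eqref{eq:steep} holds in the following cases.
\begin{enumerate}
\item[(a)] Everywhere with $\varrho=2\sqrt{\kappa'}$, if $P$ is smooth and strongly convex with condition number $\kappa'$ in some norm. In particular, $\varrho=2\sqrt\kappa$ is always valid.
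\item[(b)] At $w$ with $\varrho=M$, if $M\ge1$ and $P(2w-w^*)-P^*\le M(P(w)-P^*)$.
\item[(c)] Everywhere with $\varrho=2r^2$, if $P$ is a polynomial of degree at most $r$ on every ray from $w^*$. It suffices that this holds on the segment from $w^*$ to $2w-w^*$.
\item[(d)] With $\varrho=11/\theta$ wherever $P(w)\ge(1+\theta)P^*$, $0<\theta\le1$, if $P(w)=H(Mw-z)$ for a matrix $M$, a vector $z$ and an even convex function $H$ with $H(0)=0$ and $H(2x)\le4H(x)$.
\item[(e)] With $\varrho=GD/\varepsilon$ wherever $P(w)-P^*\ge\varepsilon$ and $w$ is within distance $D$ of $w^*$ in some norm, if $P$ is $G$-Lipschitz in that norm within distance $2D$ of $w^*$.
\end{enumerate}
\end{proposition}

Case (b) is stable under bounded multiplicative perturbations of $P-P^*$. For instance, $\varrho=O(1)$ if $P-P^*$ is within a constant factor of a squared norm of $w-w^*$, or of a sum of Huber functions of linear forms in $w-w^*$. In the second example the curvature can vary by a factor of order $\kappa$ along a single ray, so no preconditioner makes the problem well conditioned. Case (d) includes the objective of ridge-regularized Huber regression with arbitrary residuals, however it is split into non-convex losses.

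\section{Proofs}

We take $K$ larger than an absolute constant, and then $B_0(K)$ large. Exponents written as $O(1)$ are absolute. Other implied constants, and $o(1)$ terms as $B\to\infty$, may depend on $K$. In particular $\Lambda^{O(1)}\le\Lambda^{K-1}$, $\delta\Lambda^K=o(1)$ and $\Omega\le B^2$.

A quantity is \emph{tiny} if it decays faster than every power of $B$. It is \emph{negligible}, written $\negl$, if its modulus is at most $B^{C-K/C}$ for an absolute constant $C$. A negligible quantity remains so after multiplication by $B^{O(1)}$, for example by $T$. For large $K$ it is at most $B^{-100}$.

The lemmas hold for any rule that chooses an $\cF_t$-measurable $u_{t+1}$ in the unit ball. Where $\Gamma$ appears, we assume \eqref{eq:steep} at $w$. Put
\[
\Phi_t^k=\E F\big(\beta_k(Y_t^k+h_t)\big),\qquad \cE_j^k(s,t)=\sum_{i,l}\chi_{ijl}\,(I_{ijl}-I_i).
\]
The error $\cE^k_j(s,t)$ depends on $s$ only through $s_j$. Our goal is to bound the errors at scale $k$ by a small multiple of $\Phi^{k+1}$.

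\subsection{Crude bounds}

\begin{lemma}[Typical event]\label{lem:good}
With probability at least $1-B^{-K}$, for all $b=b_i$ and all $t,g,J,k,j$,
\[
|b^\top g_t|\le(b^\top C_tb)^{1/2}\log B,\qquad |\zeta^g_J|\le\log B,\qquad |b^\top Y_t^k|\le\Lambda(b^\top\Sigma_tb)^{1/2},
\]
\[
\sum_{l=1}^q(b^\top g_t^{k,j,l})^2\ge\Lambda^{-2}\,b^\top C_{t_j}b .
\]
\end{lemma}

\begin{proof}
The vector $(b^\top g_t^{k,j,l})_l$ has conditionally isotropic Gaussian increments. It can therefore be realized as a Brownian motion $X$ read at the accumulated variance $x$, where
\[
B^{-21}\le b^\top C_{t_j}b/(\Lambda+1)\le x\le b^\top C_{t_j}b\le3 .
\]
Cover this range by $O(\log B)$ intervals $[x_0,2x_0]$. On each of them, a coordinate of $X$ exceeds $\sqrt{x_0}\log B$ in modulus with tiny probability. In dimension $q$, the probability that $X$ visits the ball of radius $r=2\sqrt{x_0/\Lambda}$ at or after time $x_0$ is at most $\E(r/\|X_{x_0}\|)^{q-2}=O(\Lambda^{1-q/2})$. A union bound gives the first and last claims. The second is a Gaussian tail bound.

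The closed part $\sum_{e(J)\le t}\zeta_J^g\,b^\top\Delta_J$ of $b^\top\bar g_t$ has conditionally Gaussian increments if $\zeta_J^g$ is exposed at time $e(J)$. So it obeys the first bound too. The open part has $O(\log B)$ summands. Together with \eqref{eq:cov}, this gives the third claim.
\end{proof}

We have $|F_i(\beta_kx)|\le Bx^2$ and $\sigma\ge\eta$. Derivatives of order $r\le2$ of $\varphi_\sigma(x)$ in $(x,\sigma)$ are $O(\sigma^{-r})\varphi_{2\sigma}(x)$, and those of $\chi_{ijl}$ in $\sigma$ are $O(\sigma^{-r})$. Passing from an integral to a Riemann sum loses a factor $O(1+|x_1-x_0|/\sigma)$ in these bounds. Consequently:
\begin{equation}\label{eq:crude}
\begin{minipage}{0.86\textwidth}
The models, the exact sums $\sum_iI_i$, the errors, and their first two derivatives with respect to the last increment $u_t/T$, are bounded uniformly in $\|u_t\|\le1$ by random variables of $L^2$ norm at most $B^{40}$. This remains true if summands are omitted.
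\end{minipage}
\end{equation}
By Cauchy--Schwarz, the complement of the typical event contributes negligibly to their expectations.

Call a triple $(i,j,l)$ \emph{significant} if $\pi_j\ge1/\Lambda$ and $\pi'_l\ge1/\Lambda$. For any other triple, $\chi_{ijl}$ and $\sigma\,d\chi_{ijl}/d\sigma$ are $O(\Lambda^{1-q})$, which is negligible. The definition of $R_j$ gives
\[
\pi_j\le\frac{\Lambda\,b^\top U_{j,s}b}{\Lambda\,b^\top C_{s_j}b+\sigma^2}.
\]
So, on the typical event, a significant triple satisfies
\begin{equation}\label{eq:sig}
i\in S_{j,s},\qquad b^\top U_{j,s}b\ge\sigma^2/\Lambda^2,\qquad (b^\top g_s^{k,j,l})^2\ge\sigma^2/\Lambda^5 .
\end{equation}
Its nodes $x_m$ with $|m|>\Lambda^5\Omega$ are then at distance at least $\Lambda^2\sigma$ from $b^\top Y_t^k$. Thus, if $G_t^\circ$ is the gradient in Algorithm~\ref{alg} with nothing omitted,
\begin{equation}\label{eq:omit}
\E\|G_t-G_t^\circ\|=\negl .
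\end{equation}

Some bin always receives at least $q$ balls. Hence $\sum_lW_l(\pi')=1$, and $1-\sum_jW_j(\pi)$ is a polynomial divisible by $(1-R_L)^q$. For $t\in\{s,s+1\}$ we have $1-R_L\le\Lambda^{-1/2}$, by \eqref{eq:cov} and because one step changes $\sigma$ by less than $\eta$. Therefore
\begin{equation}\label{eq:split}
\hat F^k(s,t)=\E_hF\big(\beta_k(Y_t^k+h_t)\big)+\sum_j\cE_j^k(s,t)\qquad(t\in\{s,s+1\}),
\end{equation}
up to a remainder whose value and gradient are negligible in $L^1$.

\subsection{Consequences of convexity}

\begin{lemma}\label{lem:grad}
For all $x$, we have $\nabla f(x)^\top y^*\le-\Gamma+F(2x)$ and $|\nabla F(x)^\top y^*|\le\varrho\,(2\Gamma+F(2x))$.
\end{lemma}

\begin{proof}
Since $F$ is convex and nonnegative, $\nabla F(x)^\top v\le F(v)+\nabla F(x)^\top x\le F(v)+F(2x)$. Taking $v=y^*$ gives the first claim. For the second take $v=\pm y^*/\varrho$. Condition \eqref{eq:steep} says that $f(-y^*/\varrho)\le2\Gamma$, and $f(y^*/\varrho)\le0$ by convexity. So $F(v)+F(-v)=f(v)+f(-v)\le2\Gamma$.
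\end{proof}

We shall use the following form of Jensen's inequality. If $G$ is convex and $V\succeq U+4vv^\top$ with $U\succeq0$, then
\begin{equation}\label{eq:jensen}
\E\, G\big(z+N(0,V)\big)\ge\frac12\sum_\pm\E\, G\big(z\pm v+N(0,U)\big).
\end{equation}
It holds because $\E|2\zeta|\ge1$ for a standard Gaussian $\zeta$.

\begin{lemma}[Domination]\label{lem:dom}
Let $k\le K$. Let $z$ be a linear combination, with deterministic coefficients of total modulus at most $\Lambda^{K-1}$, of vectors of the following kinds:
\begin{itemize}
\item $\Delta_J(t)$, including $y_t$;
\item $g_s$ with $s\le t$, or $\epsilon_g\bar g_t$, for a probe $g$ of scale at most $k$;
\item vectors which under $\E_h$ are centered Gaussians with covariance at most $\Sigma_t$.
\end{itemize}
Then $\E F(\beta_kz)\le\Phi_t^{k+1}$.
\end{lemma}

\begin{proof}
Put $\beta=\beta_{k+1}=\Lambda^K\beta_k$. By convexity and $F(0)=0$, it suffices to show $\E F(\pm\beta v/4)\le\Phi_t^{k+1}$ for each listed vector $v$. The path does not depend on the signs or on $h$. Averaging over the signs gives $\E F(\beta h_t)\le\Phi^{k+1}_t$. This handles the Gaussians, and by \eqref{eq:jensen} it gives $\E F(\pm\beta\Delta_J(t)/2)\le2\Phi_t^{k+1}$.

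Averaging over $h$ and all signs but one gives $\E F(\beta\epsilon_g\bar g_t)\le\Phi_t^{k+1}$, and hence $\E F(\pm\beta\bar g_t)\le2\Phi_t^{k+1}$. Every coefficient of $J$ is revealed only after $\Delta_J$ is determined, so $g_s=\E[\bar g_t\mid\cF_s]$. Jensen's inequality and $F(x/2)\le F(x)/2$ finish the proof.
\end{proof}

Define the Bregman divergence and the Jensen gap of $F$ by
\[
D(x,z)=F(x)-F(z)-\nabla F(z)^\top(x-z),\qquad \cJ_V(z)=\E F\big(z+N(0,V)\big)-F(z).
\]
Both are nonnegative, and $\cJ_{\tau^2V}\le\tau\cJ_V$ for $0\le\tau\le1$. Along a martingale, Jensen gaps telescope. The next lemma shows that this survives a drift which is small compared with the noise on every dyadic interval.

\begin{lemma}[Telescoping]\label{lem:tele}
Let $M$ be a power of two and $H=\log_2(2M)$. Let $\cG_0\subseteq\cG_1^-\subseteq\cG_1\subseteq\dots\subseteq\cG_M$ be $\sigma$-fields. Let $z_m$ be $\cG_m$-measurable, let $z_m^-,\mu_m$ be $\cG_m^-$-measurable, all square integrable, and let $\mu_0=0$. Assume:
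\begin{enumerate}
\item[(i)] $\E[z_m^--z_{m-1}-(\mu_m-\mu_{m-1})\mid\cG_{m-1}]=0$;
\item[(ii)] given $\cG_m^-$, the vector $z_m-z_m^-$ has law $N(0,V_m)$;
\item[(iii)] $(16H)^2(\mu_e-\mu_s)(\mu_e-\mu_s)^\top\preceq V_e$ for every dyadic interval $(s,e]\subseteq(0,M]$.
\end{enumerate}
If $U_m$ is $\cG_{m-1}$-measurable and $0\preceq U_m\preceq V_m/2$, then
\[
\sum_{m=1}^M\E\big[\cJ_{U_m}(z_{m-1})+\cJ_{U_m}(z_m^-)\big]\le6\,\E D(z_M,z_0).
\]
\end{lemma}

\begin{proof}
Let $A_r$ be the sum of $\E D(z_e,z_s)$ over the dyadic intervals $(s,e]$ of length $2^r$. Take a dyadic interval $(s,e]$ with midpoint $m$, and put $v=\mu_e-\mu_m$. By (i) and (ii),
\begin{equation}\label{eq:three}
\E\big[D(z_e,z_s)-D(z_e,z_m)-D(z_m,z_s)\big]=\E\big[(\nabla F(z_m)-\nabla F(z_s))^\top v\big].
\end{equation}
For $x\in\{z_s,z_m\}$ the function $G=D(\cdot,x)$ is convex and nonnegative. By (iii) and \eqref{eq:jensen},
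\[
8H\,\big|(\nabla F(z_e^-)-\nabla F(x))^\top v\big|\le G(z_e^-+8Hv)+G(z_e^--8Hv)\le2\,\E[D(z_e,x)\mid\cG_e^-].
\]
So \eqref{eq:three} has modulus at most $\E[D(z_e,z_s)+D(z_e,z_m)]/(4H)$. Summing over the intervals gives $|A_{r+1}-A_r|\le(A_{r+1}+A_r)/(4H)$. Hence
\[
A_0\le\Big(\frac{4H+1}{4H-1}\Big)^{H-1}\E D(z_M,z_0)\le2\,\E D(z_M,z_0).
\]
Now let $G=D(\cdot,z_{m-1})$, which has the same Jensen gaps as $F$. Since $G\ge0$, we have $\E G(z_m)\ge\E\cJ_{U_m}(z_m^-)$. Next apply \eqref{eq:jensen} with $v=\mu_m-\mu_{m-1}$, keep only the term with $-v$, and use (i):
\[
\E G(z_m)\ge\tfrac12\,\E G\big(z_m^--v+N(0,U_m)\big)\ge\tfrac12\,\E\cJ_{U_m}(z_{m-1}).
\]
The sum in the statement is therefore at most $3A_0$.
\end{proof}

\subsection{The error as an average of the objective}

Let $\cL\phi=\int\phi\,d\mu+\int\phi'\,d\mu'$, where $\mu,\mu'$ are complex measures on $\R$. The \emph{symbol} of $\cL$ is its value on $x\mapsto e^{\ii\omega x}$. Fix a smooth function $\psi:\R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

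\begin{lemma}\label{lem:symbol}
Suppose that $\int e^{|x|}\,d(|\mu|+|\mu'|)\le B^{2K}$. Suppose that the symbol of $\cL$ has modulus at most $B^{O(1)}(1+|\omega|)$ for all $\omega$, and at most $\negl\cdot(1+|\omega|)$ for $|\omega|\le B^K$. Then $\cL F_i$ is negligible.
\end{lemma}

\begin{proof}
Replacing $F_i$ by $\phi=F_i\,\psi(\cdot/B)$ changes $\cL F_i$ by a tiny amount. The functions $\phi$ and $\phi''$ have $L^2$ norm $B^{O(1)}$. By Plancherel and Cauchy--Schwarz, $\int_{|\omega|\ge x}(1+|\omega|)|\hat\phi(\omega)|\,d\omega\le B^{O(1)}(1+x)^{-1/2}$. Apply Fourier inversion and split the integral at $|\omega|=B^K$.
\end{proof}

\begin{lemma}[Ratios]\label{lem:ratio}
There is a signed measure $\nu_0$ on $[0,\Lambda^2/\Omega^2]^2$, of total variation $B^{o(1)}$, such that
\[
\frac{Q'}{Q}-\int e^{-xQ-x'Q'}\,d\nu_0(x,x')
\]
is uniformly tiny for $0\le Q'\le Q$ and $\Omega^2/\Lambda\le Q\le B^{3K}$.
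\end{lemma}

\begin{proof}
Write $Q'/Q=\int_0^\infty xQ'e^{-xQ}\,dx/x$. Restricting the integral to $e^{-\log^2B}\le x\le\Lambda^2/\Omega^2$ causes a tiny error, and this range has mass $O(\log^2B)$ under $dx/x$. Let $r=\lceil\log^{2/3}B\rceil$ and $\tau=e^{-r}$. The series for the logarithm gives, for $y\ge0$,
\[
0\le y-\frac1\tau\sum_{m=1}^r\frac{(1-e^{-\tau y})^m}m\le\tau^ry^{r+1}.
\]
Substitute this for $y=xQ'$. Since $e^{-xQ}\le e^{-y}$, the integrand changes by at most $\tau^r(r+1)!$, which is tiny. Expanding the powers gives exponentials $e^{-m\tau xQ'}$ with $0\le m\tau\le1$. Their coefficients have total modulus at most $2^{r+1}/\tau=B^{o(1)}$.
\end{proof}

Fix $k$ and $j$, and write $\beta=\beta_k$ and $g^l=g^{k,j,l}$. Let $h'$ be a copy of $h$, and let $h^{(0)},\dots,h^{(j)}$ be copies of its closed part $\sum_{e(J)\le t}\zeta^h_J\Delta_J$. All copies use the same path and new independent coefficients. For a coefficient vector $\mathbf c=(c_l,\alpha,\alpha',\alpha_r)$ put
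\begin{equation}\label{eq:z}
z_{\mathbf c}(s,t)=\beta\Big(g_s^0+\sum_{l=1}^qc_lg_s^l+\alpha\,(Y_t^k+h_t-g_s^0)+\alpha'h_t'+\sum_{r=0}^j\alpha_rh^{(r)}_{s_r}\Big).
\end{equation}
We call $\mathbf c$ \emph{admissible} if $|c_l|\le\Lambda^6$ and $|\alpha|,|\alpha'|,|\alpha_r|\le\Lambda^6/\Omega$.

Let $\partial$ denote the derivative with respect to $u_{t+1}/T$, at $u_{t+1}=0$, in the direction $y^*$. Then
\begin{equation}\label{eq:partial}
\partial(Y_{t+1}^k+h_{t+1})=\vartheta_k\,y^*,\qquad \partial\,(b^\top\Sigma_{t+1}b)=2(b^\top y^*)(b^\top\bar\Delta),\qquad \bar\Delta=\sum_{J\ni t+1}\Delta_J(t).
\end{equation}
Here $\vartheta_k$ is a Gaussian scalar of variance $O(\log B)$. Its mean is $\Lambda$ for $k=0$ and $0$ for $k\ge1$.

\begin{lemma}[Representation]\label{lem:rep}
There is a deterministic probability measure $\nu$ on admissible vectors such that, for all $s\le t\le T$ with $s<T$,
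\begin{equation}\label{eq:rep}
\E|\cE_j^k(s,t)|\le\frac{\Lambda^{O(1)}}\Omega\int\E\,\cJ_{\beta^2U_{j,s}/\Lambda^2}\big(z_{\mathbf c}(s,t)\big)\,d\nu(\mathbf c)+\negl .
\end{equation}
Moreover, for $t<T$,
\begin{equation}\label{eq:der}
\E|\partial\cE_j^k(t,t+1)|\le\frac{\Lambda^{O(1)}}\Omega\,\beta\varrho\,(\Gamma+\Phi_t^{k+1})+\negl .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the probe coefficients and signs, within the typical event. We drop the time subscripts and put $U=U_{j,s}$ and $Z=Y^k+h-g^0$. The contribution of term $i$ to $\cE_j^k$ is $\cL_iF_i$ for a linear functional $\cL_i$. Let $b=b_i$ and $\xi=\beta\omega b$. We show that the symbol of $\cL_i$ is essentially a function of $\xi$ which is the same for all $i$. In Steps 1--3 we assume $|\omega|\le B^K$.

\emph{Step 1: Poisson summation.} With $v=\xi^\top g^l-m\Omega$, Poisson summation shows that the symbol of $\cL_i$ is
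\begin{equation}\label{eq:poisson}
\sum_{l}\chi_{ijl}\,e^{\ii\xi^\top g^0}\sum_{m\ne0}\E_h\exp\Big(\ii v\,\frac{b^\top Z}{b^\top g^l}\Big).
\end{equation}
The term $m=0$ has cancelled against the exact integral $I_i$. The expectation has modulus $\exp(-v^2\sigma^2/2(b^\top g^l)^2)\le\exp(-v^2/2\log^2B)$. At a tiny cost we may therefore insert the factor $\psi(v/\Lambda)$. For each $l$ at most one $m$ then survives. It satisfies $|m|\le B^K$ and $|\xi^\top g^l|\ge|m|\Omega/2$, so that
\begin{equation}\label{eq:high}
\xi^\top\Sigma\,\xi\ge\frac{m^2\Omega^2}{4\log^2B}.
\end{equation}

\emph{Step 2: two further factors.} Put $x=\xi^\top Z/(m\Omega)$, so that $b^\top Z/b^\top g^l=x/(1+v/m\Omega)$. Put also $\tau_m=\Lambda^2/(|m|\Omega)$ and
\[
M_m(v,x)=\psi(v/\Lambda)\,\psi(x/\Lambda^4)\,\exp\Big(\frac{\ii vx}{1+v/m\Omega}\Big).
\]
Except with tiny probability over $h$, we have $|b^\top Z|\le2\Lambda\sigma$. For a significant triple, \eqref{eq:sig} then gives $|x|\le\Lambda^4$. For such a triple, \eqref{eq:sig} and \eqref{eq:high} also give $\tau_m^2\,\xi^\top U\xi\ge\Lambda$. The other triples have negligible weight. So, up to a negligible error, the symbol equals
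\begin{equation}\label{eq:sym}
\sum_l\ \sum_{0<|m|\le B^K}\big(1-e^{-\tau_m^2\xi^\top U\xi/2}\big)\cdot\chi_{ijl}\,e^{\ii\xi^\top g^0}\,\E_hM_m\Big(\xi^\top g^l-m\Omega,\frac{\xi^\top Z}{m\Omega}\Big).
\end{equation}

\emph{Step 3: expansion in exponentials.} The function $M_m$ is supported on a rectangle of area $O(\Lambda^5)$, and its derivatives of order $r$ are $O_r(\Lambda^{4r})$, uniformly in $m$. Its Fourier transform therefore has $L^1$ norm $\Lambda^{O(1)}$, and tiny mass outside the disc of radius $\Lambda^5$. Discarding that mass writes the factor $M_m$ in \eqref{eq:sym} as a mixture of the exponentials $e^{\ii\xi^\top(cg^l+\alpha Z)}$ with $|c|\le\Lambda^5$ and $|\alpha|\le\Lambda^5/\Omega$.

The weight $\chi_{ijl}$ is a polynomial, depending only on $K$, $j$ and $l$, in the ratios
\[
R_r=\frac{\Lambda\,\xi^\top C_{s_r}\xi}{\Lambda\,\xi^\top C_{s_r}\xi+\xi^\top\Sigma\,\xi}\quad(r\le j),\qquad \pi'_r=\frac{(\xi^\top g^r)^2}{\sum_{r'=1}^q(\xi^\top g^{r'})^2}\quad(1\le r\le q).
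\]
Where $\psi(v/\Lambda)\neq0$, all denominators lie in $[\Omega^2/\Lambda,B^{3K}]$, so Lemma~\ref{lem:ratio} applies to each ratio. Each resulting exponential is the characteristic function of a Gaussian vector. The covariances $C_{s_r}$ and $\Sigma$ are realized by $h^{(r)}_{s_r}$ and $h'_t$. The covariance $g^r(g^r)^\top$ is realized by $g^r$ times a scalar Gaussian, which we truncate at $\log B$.

Multiplying these mixtures gives deterministic complex measures $\nu_{l,m}$ on admissible vectors, of total variation $\Lambda^{O(1)}$. Up to a negligible error, the symbol of $\cL_i$ equals
\begin{equation}\label{eq:final}
\sum_{l,m}\big(1-e^{-\tau_m^2\xi^\top U\xi/2}\big)\int\E_h\,e^{\ii\omega b^\top z_{\mathbf c}}\,d\nu_{l,m}(\mathbf c).
\end{equation}
The measures $\nu_{l,m}$ do not depend on $i$, $s$ or $t$.

\emph{Step 4: summing over the terms.} We apply Lemma~\ref{lem:symbol} to the difference between $\cL_i$ and the functional with symbol \eqref{eq:final}. Both symbols are $B^{O(1)}$ for all $\omega$; for \eqref{eq:final} this holds because the factors $\psi(v/\Lambda)$ have disjoint supports for distinct $m$. The underlying measures have total mass at most $B^{K+1}$. They are mixtures of Gaussians, or Riemann sums of Gaussians, with mean and variance $O(1)$. So the lemma applies. Summing over $i$ now reassembles $F$:
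\[
\cE_j^k=-\sum_{l,m}\int\E_h\,\cJ_{\tau_m^2\beta^2U}(z_{\mathbf c})\,d\nu_{l,m}(\mathbf c)+\negl .
\]
Only at this point do we take absolute values. We have $0\le\cJ_{\tau_m^2\beta^2U}\le\Lambda\tau_m\,\cJ_{\beta^2U/\Lambda^2}$ and $\sum_m\tau_m\le\Lambda^3/\Omega$. This proves \eqref{eq:rep}, with $\nu$ proportional to $\sum_{l,m}\tau_m|\nu_{l,m}|$.

\emph{Step 5: the derivative.} Apply $\partial$ to \eqref{eq:poisson}. The terms with $|v|\ge\Lambda$ remain tiny, because $\sigma\ge\eta$ and the Gaussian decay absorbs the factors $v\sigma/b^\top g^l$. Put $\chi'=\sigma^2\,d\chi_{ijl}/d(\sigma^2)$. Since $\sigma^2\,dR_r/d(\sigma^2)=-R_r(1-R_r)$, this is again a polynomial in the ratios of Step 3, and it is negligible for triples which are not significant. By \eqref{eq:partial} and $\xi^\top g^l=m\Omega+v$, each remaining term equals
\[
\frac{\ii\,\xi^\top y^*}{m\Omega}\cdot\frac{e^{\ii\xi^\top g^0}}{1+v/m\Omega}\;\E_h\Big[\Big(\chi_{ijl}\,v\,\vartheta_k-2\ii\chi'\,\frac{(\xi^\top g^l)(\xi^\top\bar\Delta)}{\xi^\top\Sigma\,\xi}\Big)\exp\Big(\frac{\ii vx}{1+v/m\Omega}\Big)\Big].
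\]
Insert the two cutoffs as before, and absorb $v$ and $(1+v/m\Omega)^{-1}$ into $M_m$. By polarization, the new fraction is $\Lambda/4$ times the difference of the two ratios $(\xi^\top(g^l\pm\bar\Delta))^2/(\Lambda\,\xi^\top\Sigma\,\xi)$. These are at most $1$, so Lemma~\ref{lem:ratio} applies to them with $Q=\xi^\top\Sigma\,\xi$. The factor $\ii\xi^\top y^*$ is the symbol of $\beta$ times differentiation along $y^*$.

We repeat Steps 3 and 4 without the factor involving $U$. The factors $1/(|m|\Omega)$ sum to at most $\Lambda/\Omega$. Up to a negligible error, $|\partial\cE_j^k|$ is thus at most $\beta\Lambda^{O(1)}/\Omega$ times a deterministic average of
\[
\E_h\big[(1+|\vartheta_k|)\,|\nabla F(z_{\mathbf c}+\beta c'\bar\Delta)^\top y^*|\big]
\]
over admissible $\mathbf c$ and $|c'|\le1$. Except with tiny probability, $|\vartheta_k|\le2\Lambda$. Lemmas~\ref{lem:grad} and~\ref{lem:dom} now give \eqref{eq:der}.
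\end{proof}

\begin{lemma}[Accumulated error]\label{lem:acc}
For all $k\le K$ and $t\le T$,
\[
\Big|\sum_{j}\sum_{s<t}\E\big[\cE_j^k(s,s+1)-\cE_j^k(s,s)\big]\Big|\le\frac{\delta}{2\varrho}\,\Phi_t^{k+1}+B^{-8}.
\]
\end{lemma}

\begin{proof}
Set $u_s=0$ for $s>t$. This leaves the sum unchanged, makes the later summands vanish, and gives $\Phi_T^{k+1}=\Phi_t^{k+1}$. So we may assume $t=T$. Fix $j$, and put $\ell=\ell_j$ and $M=T/\ell$. Since $\cE_j^k(s,\cdot)$ depends only on $s_j$, the inner sum equals
\[
\sum_{m=1}^M\E\big[\cE_j^k((m-1)\ell,m\ell)-\cE_j^k((m-1)\ell,(m-1)\ell)\big].
\]
Fix an admissible $\mathbf c$ and put
\[
z_m=z_{\mathbf c}(m\ell,m\ell),\qquad z_m^-=z_{\mathbf c}((m-1)\ell,m\ell),\qquad U_m=\beta^2U_{j,(m-1)\ell}/\Lambda^2 .
\]
By \eqref{eq:rep} and $\Omega=\varrho/\delta^2$, it suffices to show that
\begin{equation}\label{eq:goal}
\sum_m\E\big[\cJ_{U_m}(z_{m-1})+\cJ_{U_m}(z_m^-)\big]\le7\,(\Phi_T^{k+1}+B^{-8}).
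\end{equation}

\emph{The drift.} In \eqref{eq:z}, the intervals open at time $t$ contribute $\beta\sum_r\theta_r\,o_r(t)$, where $o_r(t)=y_t-y_{2^r\lfloor t/2^r\rfloor}$ and $2^r\le T$. The $\theta_r$ are independent centered Gaussians, with a common standard deviation $O(\Lambda^6/\Omega)$. They are independent of everything else in \eqref{eq:z}, including the path up to time $t$. No term of \eqref{eq:goal} changes if we use one fresh set of $\theta_r$ for all times. We do so and condition on it. Except with tiny probability, $|\theta_r|\le\Lambda^7/\Omega$ for all $r$, and the exceptional event contributes a tiny amount. Put
\[
\mu_m=\beta\sum_r\theta_r\,o_r(m\ell)+\beta\alpha\Lambda\,\mathbf 1_{k=0}\;y_{m\ell}.
\]

\emph{The filtration.} Let $\cG_m$ be generated by $\cF_{m\ell}$, the signs, and the following coefficients: those with $e(J)\le m\ell$ in $h$, in $h'$ and in the probes of scale less than $k$; and those with $e(J)\le(m\ell)_r$ in $h^{(r)}$. Define $\cG_m^-$ in the same way, but with $\cF_{m\ell-1}$ in place of $\cF_{m\ell}$, and with only those coefficients of the $h^{(r)}$ that belong to $\cG_{m-1}$.

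The vector $z_m^--z_{m-1}-(\mu_m-\mu_{m-1})$ is a sum over the intervals with $(m-1)\ell<e(J)\le m\ell$. Each summand is $\Delta_J$ times a centered coefficient independent of $\cG_{m-1}$ and $\Delta_J$ jointly. This gives hypothesis (i) of Lemma~\ref{lem:tele}.

The vector $z_m-z_m^-$ consists of the coefficients of $g^0,\dots,g^q$ revealed at time $m\ell$, and of new coefficients of the $h^{(r)}$. These are independent of $\cG^-_m$, and they multiply $\cG_m^-$-measurable vectors. This gives (ii). The probe $g^0$ has coefficient $\beta(1-\alpha)$ in \eqref{eq:z}, so
\begin{equation}\label{eq:V}
V_m\succeq\frac{\beta^2}{2\Lambda}\sum_{(m-\Lambda)\ell\le e(J)\le m\ell}\Delta_J\Delta_J^\top .
\end{equation}
All intervals in $U_{j,(m-1)\ell}$ occur in this sum. Hence $U_m\preceq V_m/2$.

For (iii), consider a dyadic interval $J=(s\ell,e\ell]$. The increment of $y$ over $J$ is $\Delta_J$. The increment of $o_r$ over $J$ is $0$, $\Delta_J$ or $\Delta_J-\Delta_{J'}$, where $J'$ is a dyadic interval with the same right endpoint as $J$. Thus $\mu_e-\mu_s$ is a combination of vectors occurring in \eqref{eq:V} for $m=e$, with coefficients of total modulus at most $\beta\Lambda^8/\Omega$. Since $\Omega\ge\Lambda^{K}$, (iii) follows.

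Lemma~\ref{lem:tele} bounds the left side of \eqref{eq:goal} by $6\,\E D(z_M,z_0)$ plus a tiny term. Finally,
\[
\E D(z_M,z_0)\le\E F(z_M)+B\,\E\big[\|z_0\|\,\|z_M-z_0\|\big]\le\Phi_T^{k+1}+B^{-8},
\]
by Lemma~\ref{lem:dom} and because $\E\|z_0\|^2\le d\eta^2$ and $\E\|z_M\|^2\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:phase}}

\emph{Number of evaluations.} Fix a term $i$ and a level $j\ge1$. If $i\in S_{j,t}$, then $b_i^\top Cb_i$ grows by a factor of at least $1+1/\Lambda$ between $t_{j-1}$ and the next checkpoint of level $j-1$. This quantity is monotone and stays in $[\eta^2,3]$. So the growth occurs in only $O(\Lambda\log B)$ blocks of level $j-1$, and each block contains $\Lambda$ checkpoints of level $j$. Level $0$ is used once. Each membership in a mini-batch costs $O(\Lambda^5\Omega)$ evaluations. The total, including the $O(n)$ evaluations at the start and end, is $n\Lambda^{O(1)}\Omega\le\varrho nB^{21/K}$.

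\emph{Progress.} Put
\[
A=\beta_0\Lambda\Gamma\ge B^{-3},\qquad \Theta_t=\frac1\varrho\sum_{k=1}^K\delta^k\Phi_t^k,\qquad \Psi_t=\E f\big(\beta_0(Y_t^0+h_t)\big)+\Theta_t .
\]
We have $\Psi_0\le B^{-8}$. Since $\Phi^{K+1}_t\le B^2$ and $\delta^K=B^{-10}$,
\begin{equation}\label{eq:shift}
\sum_{k=0}^K\delta^k\Phi_t^{k+1}\le\frac\varrho\delta\,\Theta_t+B^{-8}.
\end{equation}

We first bound the derivative of the model in the direction $y^*$, using \eqref{eq:split}. Except with tiny probability, $0\le\vartheta_0\le2\Lambda$, and $|\vartheta_k|\le\Lambda$ for $k\ge1$. By Lemmas~\ref{lem:grad} and~\ref{lem:dom}, the linear term and the exact term of scale $0$ together contribute
\[
\beta_0\,\E\big[\vartheta_0\nabla f(\beta_0(Y_t^0+h_t))^\top y^*\big]\le-A+2\Lambda\beta_0\Phi_t^1+\negl .
\]
By the same lemmas, the exact term of scale $k\ge1$, with its weight $\delta^k/\varrho$, contributes at most $\delta^k\beta_k\Lambda(2\Gamma+\Phi_t^{k+1})+\negl$. By \eqref{eq:der}, the weighted errors of scale $k\ge0$ contribute at most $\delta^{k+1}\beta_k(\Gamma+\Phi_t^{k+1})+\negl$.

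Since $\delta\beta_{k+1}/\beta_k=\delta\Lambda^K=o(1)$, the positive multiples of $\Gamma$ add up to at most $A/2$. The remaining terms add up to at most $3\Lambda\beta_K$ times the left side of \eqref{eq:shift}, and $3\Lambda\beta_K\le\delta/(4\varrho)$. Thus
\[
\E\big[(G_t^\circ)^\top y^*\big]\le-A/2+\Theta_t/4+2B^{-8}.
\]
The step $u_{t+1}$ minimizes $G_t^\top u$ over the unit ball, which contains $0$ and $y^*$. By \eqref{eq:omit}, and Taylor's formula with \eqref{eq:crude},
\[
\E\big[\hat\Psi(t,t+1)-\hat\Psi(t,t)\big]\le\frac1T\Big(\min\{0,\,-A/2+\Theta_t/4\}+B^{-7}\Big).
\]

We sum this inequality over time and use \eqref{eq:split}. The exact terms telescope to $\Psi_t-\Psi_0$. By Lemma~\ref{lem:acc} and \eqref{eq:shift}, the weighted errors total at most $\Theta_t/2+B^{-7}$ in modulus. Let $f_t=\E f(\beta_0\Lambda y_t)$. Jensen's inequality gives $f_t+\Theta_t\le\Psi_t$. Hence, for all $t\le T$,
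\begin{equation}\label{eq:master}
f_t+\frac{\Theta_t}2\le\frac1T\sum_{s<t}\min\{0,\,-A/2+\Theta_s/4\}+B^{-6}.
\end{equation}
In particular $\Theta_s\le-2f_s+2B^{-6}$ for every $s$. Substitute this into \eqref{eq:master} at $t=T$, and write $\bar f=\frac1T\sum_{s<T}f_s$. We obtain $f_T+\bar f/2\le-A/2+2B^{-6}$, and so
\[
\tfrac23f_T+\tfrac13\bar f\le-A/4\le-\beta_0\Gamma .
\]
The expected value of $f$ at the returned point is at most $\min\{f_T,\bar f\}\le-\beta_0\Gamma$. Since $\beta_0\ge1/(\varrho B^{22/K})$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop}(a) we may assume $\varrho\le2\sqrt\kappa$. Take $K$ large with $43/K\le\gamma$, and note that $B=O_K(n\kappa)$. Let $X_m$ be the suboptimality after $m$ phases if it exceeds $\varepsilon$, and let $X_m=0$ otherwise. The objective never increases, so Theorem~\ref{thm:phase} gives
\[
\E X_m\le\exp\Big(-\frac m{\varrho B^{22/K}}\Big)\big(P(0)-P^*\big).
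\]
For $m=\lceil\varrho B^{22/K}\log\frac{P(0)-P^*}{p\varepsilon}\rceil$ this is at most $p\varepsilon$. By Markov's inequality, $X_m=0$ with probability at least $1-p$. Each phase costs at most $\varrho nB^{21/K}$ evaluations. \qed

\subsection{Proof of Proposition~\ref{prop}}

Let $v=w-w^*$ and $\Delta=P(w)-P^*$.

(a) Let $L'$ and $\mu'$ be the smoothness and strong convexity constants in the given norm. Then $\|v\|^2\le2\Delta/\mu'$ and $\|\nabla P(w)\|_*^2\le2L'\Delta$. By smoothness, $P(w+v/\varrho)-P^*\le(1+\sqrt{\kappa'}/\varrho)^2\Delta\le3\Delta$.

(b) By convexity, $P(w+v/M)-P^*\le(1-1/M)\Delta+\Delta$.

(c) The polynomial $x\mapsto P(w^*+xv)-P^*$ takes values in $[0,\Delta]$ on $[0,1]$. By the extremal property of Chebyshev polynomials, its value at $1+1/\varrho$ is at most $\cosh(2r/\sqrt\varrho)\,\Delta=\cosh(\sqrt2)\,\Delta\le3\Delta$.

(d) Put $x=Mw-z$ and $x^*=Mw^*-z$. Then
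\[
H(2x-x^*)\le16\,H(x/2-x^*/4)\le8H(x)+4H(x^*)\le12P(w).
\]
By convexity, $P(w+v/\varrho)-P(w)\le11P(w)/\varrho=\theta P(w)\le2\Delta$.

(e) We have $P(w+v/\varrho)-P(w)\le GD/\varrho=\varepsilon\le\Delta$. \qed

\begin{thebibliography}{99}

\bibitem{SS15} S.~Shalev-Shwartz. SDCA without duality. arXiv:1502.06177, 2015.

\bibitem{CR15} D.~Csiba and P.~Richt\'arik. Primal method for ERM with flexible mini-batching schemes and non-convex losses. arXiv:1506.02227, 2015.

\bibitem{SS16} S.~Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. In \emph{ICML}, 2016.

\bibitem{AZ18} Z.~Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. In \emph{ICML}, 2018.

\bibitem{ZG19} D.~Zhou and Q.~Gu. Lower bounds for smooth nonconvex finite-sum optimization. In \emph{ICML}, 2019.

\bibitem{LSW15} Y.~T. Lee, A.~Sidford and S.~C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In \emph{FOCS}, 2015.

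\bibitem{DJLPY22} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan and G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

\bibitem{CLS19} M.~B. Cohen, Y.~T. Lee and Z.~Song. Solving linear programs in the current matrix multiplication time. In \emph{STOC}, 2019.

\bibitem{LSZ19} Y.~T. Lee, Z.~Song and Q.~Zhang. Solving empirical risk minimization in the current matrix multiplication time. In \emph{COLT}, 2019.

\bibitem{NS17} Yu.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17:527--566, 2017.

\bibitem{DNPR10} C.~Dwork, M.~Naor, T.~Pitassi and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem{Stein70} E.~M. Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.

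\bibitem{Young36} L.~C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Mathematica}, 67:251--282, 1936.

\end{thebibliography}

\end{document}
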